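\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\m}{\mathbf{m}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{How Far Can Every Investor Beat the Average?\\ Sharp Bounds for Relative Arbitrage with Individual Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the relative arbitrage game of Ichiba and Yang, investor $\ell$ must almost surely reach $e^{c_\ell}$ times a benchmark that gives weight $\delta$ to the market and weight $1-\delta$ to the average wealth of $N$ investors. With a common horizon this forces $A:=\frac{1-\delta}{N}\sum_\ell e^{c_\ell}\le1$. We determine how far this restriction can be relaxed when each investor has her own horizon in $(0,T]$ and holds the market portfolio afterwards. If $U$ is the Fernholz--Karatzas arbitrage function of the resulting market, then, with or without price impact,
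\[
A\le 1+(N-1)\tanh\frac{\log(1/U(T))}{4(N-1)}\le 1+\frac14\log\frac1{U(T)} .
\]
Explicit two-stock markets show that the first bound is sharp for every $N\ge2$ and every value of $U(T)$ in $(0,1)$. In particular, all investors can beat their own average almost surely. For complete markets without price impact and $0<\delta<1$, a Riccati recursion decides whether a Nash equilibrium exists, and the equilibrium wealth is unique. If the coefficients are moreover smooth functions of the market weights, the supremum of the attainable $A$ over all groups lies between $\Lambda T$ and $1+\Lambda T$, where $\Lambda$ is the extremal parameter of a Gelfand problem. In the volatility-stabilized market with $n$ stocks, $\Lambda\sim\frac12 n\log n$ as $n\to\infty$.
\end{abstract}

\section{Introduction}

A fund manager is judged against an index and against other managers, and different managers are judged on different dates. On a single date they cannot all be above their own average. This paper measures how much of that constraint remains when the dates differ and outperformance is required with probability one.

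Almost sure outperformance of the market, or relative arbitrage, is a central topic of Stochastic Portfolio Theory \cite{spt}. It occurs, for instance, in volatility-stabilized markets \cite{vsm}. Fernholz and Karatzas \cite{opta} characterize the least fraction $U(T)$ of the initial market capitalization from which the market can be matched at time $T$. See also \cite{ruf}, and \cite{bx} for recent criteria for the loss of martingale mass that makes $U(T)<1$. Ichiba and Yang \cite{iy} turn the problem into a game. Their investor $\ell$ seeks the least capital that guarantees $V^\ell(T)\ge e^{c_\ell}\cV(T)$, where $\cV=\delta X+(1-\delta)\overline V$ combines the total capitalization with the average wealth. For $\delta>0$, their Proposition 3.3 shows that all investors can succeed only if
\begin{equation}\label{eq:iy}
A:=\frac{1-\delta}{N}\sum_{\ell=1}^N e^{c_\ell}<1 .
\end{equation}
It also rules out arbitrage under pure peer competition, that is, for $\delta=0$ and all $c_\ell\ge0$. Their Theorem 4.2 gives uniqueness of equilibrium when $A<\delta/(1+\delta)$ and the price impact is small. The mean field version \cite{yi} has a common horizon as well, and so do the utility-based games in \cite{et,lz}. The forward criteria of \cite{agz} dispense with a horizon, but do not concern almost sure targets.

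We keep the benchmark and the targets of \cite{iy}, and give investor $\ell$ her own horizon $T_\ell\le T$. After that date she holds the market portfolio and remains in the average. A new mechanism then appears. An investor with a late horizon can be poor at the early dates, because relative arbitrage lets her overtake those who have finished. We know of no earlier bound on this effect.

Our first question is: \emph{By how much can condition \eqref{eq:iy} fail?} Theorem~\ref{thm:bound} shows that, for $N\ge2$,
\begin{equation}\label{eq:MN}
A\le M_N(U(T)),\qquad M_N(u):=1+(N-1)\tanh\frac{\log(1/u)}{4(N-1)} .
\end{equation}
This holds under arbitrary price impact, with $U$ computed in the market that the investors generate. Theorem~\ref{thm:sharp} shows that $M_N(u)$ cannot be lowered for any $N\ge2$ and $u\in(0,1)$. Thus a single investor can beat the market by the factor $1/U(T)$, whereas the sharp limit for the common factor by which a group can beat its own average is $1+\frac14\log(1/U(T))$.

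Our second question is: \emph{In a given market, when does an equilibrium exist?} Here we assume no price impact and $0<\delta<1$. Theorem~\ref{thm:nash} gives a necessary and sufficient condition, together with uniqueness of the equilibrium wealth. For a common horizon the condition is exactly \eqref{eq:iy}. When the coefficients are smooth functions of the market weights, Theorem~\ref{thm:gelfand} determines the supremum of the attainable $A$ to within an additive error of one, for every $T$. Theorem~\ref{thm:vsm} treats the volatility-stabilized market as $n\to\infty$. There \eqref{eq:iy} becomes local in time: asymptotically, it applies separately to each time window of length $2/(n\log n)$.

Several ingredients come from other fields. Our sums of hyperbolic tangents and our extremal weights coincide with the magnitude and the weighting of a finite subset of the line, computed by Leinster and Willerton \cite{lw}. Theorem~\ref{thm:gelfand} is a quantitative counterpart, for impulsive sources, of the link between parabolic blow-up and the stationary Gelfand problem in \cite{bcmr}. Exit time bounds for the extremal parameter are well known \cite{bknr,at}, and we reprove the two that we need. The time change used for the volatility-stabilized market is taken from \cite{vsm,pal}.

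\smallskip
\textbf{Organization of this Paper.} Section~\ref{sec:model} describes the market and the targets. Section~\ref{sec:bound} proves \eqref{eq:MN}. Section~\ref{sec:game} solves the game and constructs the extremal markets. Section~\ref{sec:pde} studies the threshold of a fixed market, and Section~\ref{sec:future} lists open questions. Appendix~\ref{app} contains two computations for the auxiliary diffusion.

\section{The Market Model}\label{sec:model}

\subsection{Capitalizations, wealth and the arbitrage function}

Let $W$ be an $n$-dimensional Brownian motion, $n\ge2$, with augmented filtration $(\mathcal F_t)$. The capitalizations are positive and satisfy
\[
dX_i(t)=X_i(t)\Big(\beta_i(t)\,dt+\sum_{k=1}^n\sigma_{ik}(t)\,dW_k(t)\Big),\qquad i=1,\dots,n .
\]
Here $\beta$ and $\sigma$ are progressively measurable and $\sigma$ is invertible. With $\theta:=\sigma^{-1}\beta$, we assume that $|\beta|+|\sigma|^2+|\theta|^2$ is a.s.\ locally integrable. Write $X:=\sum_iX_i$, $x_0:=X(0)$ and $\m_i:=X_i/X$.

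A strategy is a progressively measurable process $\pi$ for which $|\pi'\beta|+|\sigma'\pi|^2$ is a.s.\ locally integrable. From an initial wealth $v>0$ it generates the positive wealth process given by $dV/V=\sum_i\pi_i\,dX_i/X_i$. Define
\[
L(t):=\exp\Big(-\int_0^t\theta'dW-\frac12\int_0^t|\theta|^2ds\Big),\qquad Z:=\frac{LX}{x_0},\qquad U(t):=\E[Z(t)] .
\]
For $s\le t$ and an $\mathcal F_t$-measurable $\xi\ge0$, put
\[
\cE_{s,t}[\xi]:=\E[Z(t)\xi\mid\mathcal F_s]/Z(s).
\]
These operators satisfy the tower property. The next lemma is standard.

\begin{lem}\label{lem:hedge}
\begin{enumerate}
\item For every wealth process $V$, the ratio $R=V/X$ satisfies $R(s)\ge\cE_{s,t}[R(t)]$. In particular $U$ is nonincreasing, with values in $(0,1]$.
\item If $\xi>0$ is $\mathcal F_t$-measurable and $\cE_{0,t}[\xi]<\infty$, then $X(s)\cE_{s,t}[\xi]$, $0\le s\le t$, is a wealth process.
\end{enumerate}
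\end{lem}

\begin{proof}
We have $d(LV)=LV(\sigma'\pi-\theta)'dW$, so $LV$ is a positive local martingale, and hence a supermartingale. For the second part, the positive martingale $H(s)=\E[Z(t)\xi\mid\mathcal F_s]$ has a representation $dH=Hh'dW$. Take $\pi=(\sigma')^{-1}(h+\theta)$.
\end{proof}

We say that there is \emph{no price impact} if the processes $\beta$ and $\sigma$ do not depend on the investors' actions. In \cite{iy} they may depend on the average holdings. Section~\ref{sec:bound} allows any dependence, since it examines one profile of actions at a time.

\subsection{The benchmark and individual horizons}

Fix $\delta\in[0,1)$, preferences $c_1,\dots,c_N\in\mathbb R$ and horizons $0<T_1\le\dots\le T_N\le T$. Put $T_0:=0$.

\begin{definition}[Feasibility]
An action of investor $\ell$ consists of an initial wealth $v^\ell>0$ and a strategy $\pi^\ell$ that equals $\m$ after $T_\ell$. Let $V^\ell$ be her wealth, and let
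\[
\cV:=\delta X+\frac{1-\delta}N\sum_{k=1}^NV^k,\qquad \bar v:=\frac1N\sum_{k=1}^Nv^k .
\]
A profile of actions is \emph{feasible} if $V^\ell(T_\ell)\ge e^{c_\ell}\cV(T_\ell)$ a.s.\ for every $\ell$.
\end{definition}

Some rule after $T_\ell$ is needed, since otherwise an investor who has finished could lower the later targets by destroying her wealth. Our rule freezes her performance relative to the market. It creates no gains by itself: if $U(T)=1$, then \eqref{eq:MN} reads $A\le1$.

We measure wealth in units of the market, and set
\[
r_\ell:=\frac{1-\delta}N\,\frac{V^\ell}X,\qquad a_\ell:=\frac{1-\delta}N\,e^{c_\ell}.
\]
Then $r_\ell$ is constant after $T_\ell$, and the target of investor $\ell$ becomes
\begin{equation}\label{eq:target}
r_\ell(T_\ell)\ge a_\ell\Big(\delta+\sum_{k=1}^Nr_k(T_\ell)\Big).
\end{equation}
We call $(T_\ell,a_\ell)_{\ell\le N}$ a \emph{schedule}, with \emph{weights} $a_\ell$ and \emph{total weight} $A=\sum_\ell a_\ell$. Any positive weights arise from suitable preferences.

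\section{Limits to simultaneous outperformance}\label{sec:bound}

\subsection{A backward recursion}

With the conventions $1/0=\infty$ and $1/\infty=0$, define $\mathcal F_{T_\ell}$-measurable variables $g_\ell,G_\ell\in[1,\infty]$ by the Riccati recursion
\begin{equation}\label{eq:ric}
g_N=1,\qquad \frac1{G_\ell}=\Big(\frac1{g_\ell}-a_\ell\Big)^+,\qquad g_{\ell-1}=1+\cE_{T_{\ell-1},T_\ell}[G_\ell-1],\qquad \ell=N,\dots,1 .
\end{equation}
We call the schedule \emph{solvable} if $g_0<\infty$. In that case $G_1,g_1,G_2,g_2,\dots$ are successively seen to be a.s.\ finite, so $a_\ell g_\ell<1$ a.s.\ for every $\ell\ge1$. The recursion is monotone in the weights. Hence solvability is preserved when weights are lowered or deleted. Investors who share a horizon enter only through the sum of their weights.

For a given profile and $0\le\ell\le N$, let
\[
K_\ell:=\delta+\sum_{k\le\ell}r_k(T_k),\qquad B_\ell:=K_\ell+\sum_{k>\ell}r_k(T_\ell)=\frac{\cV(T_\ell)}{X(T_\ell)} .
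\]
Thus $K_\ell$ is the part of the benchmark that is held passively after the $\ell$-th horizon. If the profile is feasible, then \eqref{eq:target} and Lemma~\ref{lem:hedge} give
\begin{equation}\label{eq:two}
K_\ell-K_{\ell-1}\ge a_\ell B_\ell,\qquad B_{\ell-1}-K_{\ell-1}\ge\cE_{T_{\ell-1},T_\ell}[B_\ell-K_{\ell-1}],\qquad 1\le \ell\le N.
\end{equation}

\begin{prop}\label{prop:nec}
Every feasible profile satisfies
\begin{equation}\label{eq:nec}
B_\ell\ge g_\ell K_\ell,\qquad (1-a_\ell g_\ell)K_\ell\ge K_{\ell-1},\qquad 1\le\ell\le N .
\end{equation}
In particular, $a_1g_1\le1$, and $a_\ell g_\ell<1$ for $\ell\ge2$. If $\delta>0$, then $\delta g_0\le\cV(0)/x_0$, so the schedule is solvable.
\end{prop}

\begin{proof}
We use backward induction, starting from $B_N=K_N$. Suppose that $B_\ell\ge g_\ell K_\ell$. The first inequality in \eqref{eq:two} then gives the second inequality in \eqref{eq:nec}. If $\ell\ge2$ or $\delta>0$, then $K_{\ell-1}>0$. It follows that $a_\ell g_\ell<1$ and
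\[
B_\ell\ge \frac{g_\ell}{1-a_\ell g_\ell}K_{\ell-1}=G_\ell K_{\ell-1}.
\]
Since $K_{\ell-1}$ is $\mathcal F_{T_{\ell-1}}$-measurable, the second inequality in \eqref{eq:two} yields $B_{\ell-1}\ge g_{\ell-1}K_{\ell-1}$.
\end{proof}

\subsection{The universal bound}

\begin{thm}\label{thm:bound}
Let $\delta\in[0,1)$, and allow price impact. Every feasible profile satisfies
\begin{equation}\label{eq:main}
A\le\frac{(1-\delta)\bar v}{(1-\delta)\bar v+\delta x_0U(T_1)}+\sum_{\ell=2}^N\tanh\Big(\frac14\log\frac{U(T_{\ell-1})}{U(T_\ell)}\Big),
\end{equation}
where $U$ belongs to the market generated by the profile. For $N\ge2$ it follows that
\[
A\le M_N(U(T))\le1+\frac14\log\frac1{U(T)},
\]
and the first of these inequalities is strict if $\delta>0$.
\end{thm}

\begin{proof}
Let $\bar g_\ell$ and $\bar G_\ell$ be the means of $g_\ell$ and $G_\ell$ under the probability measure with density $Z(T_\ell)/U(T_\ell)$. Put $q_\ell:=U(T_\ell)/U(T_{\ell-1})\in(0,1]$. Taking means in \eqref{eq:ric} gives
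\begin{equation}\label{eq:mean}
\bar g_{\ell-1}-1=q_\ell(\bar G_\ell-1).
\end{equation}
By Proposition~\ref{prop:nec}, these quantities are finite for $\ell\ge2$, and also for $\ell=1$ if $\delta>0$. For the same indices, $g_\ell=G_\ell/(1+a_\ell G_\ell)$ is a concave function of $G_\ell$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
a_\ell\le 1/\bar g_\ell-1/\bar G_\ell .
\end{equation}
Summing over $\ell\ge2$ and using $\bar g_N=1$, we obtain
\begin{equation}\label{eq:sum}
A\le\Big(1+a_1-\frac1{\bar g_1}\Big)+\sum_{\ell=2}^N\Big(\frac1{\bar g_{\ell-1}}-\frac1{\bar G_\ell}\Big).
\end{equation}
For $h\ge0$ and $q\in(0,1]$ we have $(1+qh)(1+h)\ge(1+\sqrt q)^2h$. Therefore
\[
\frac1{1+qh}-\frac1{1+h}=\frac{(1-q)h}{(1+qh)(1+h)}\le\frac{1-\sqrt q}{1+\sqrt q}=\tanh\Big(\frac14\log\frac1q\Big).
\]
By \eqref{eq:mean}, this bounds the sum in \eqref{eq:sum} by the sum in \eqref{eq:main}.

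If $\delta=0$, the first bracket in \eqref{eq:sum} is at most $1$, because $a_1g_1\le1$. If $\delta>0$, it is at most $1-1/\bar G_1$ by \eqref{eq:jensen}, and
\[
\bar G_1-1=\frac{g_0-1}{U(T_1)}\le\frac{(1-\delta)\bar v}{\delta x_0U(T_1)}
\]
by Proposition~\ref{prop:nec}. This proves \eqref{eq:main}. The logarithms there add up to at most $\log(1/U(T))$. The remaining claims follow because $\tanh$ is increasing and concave on $[0,\infty)$, with $\tanh y\le y$.
\end{proof}

\begin{remark}
The theorem is a lower bound on the arbitrage that the market must offer: a total weight $A$ requires $1/U(T)\ge e^{4(A-1)}$. The rule after the horizons was used only through $B_\ell\le\cV(T_\ell)/X(T_\ell)$. So the bound holds for any continuation with $r_k(T_\ell)\ge r_k(T_k)$ for $k<\ell$.
\end{remark}

\section{The $N$ player game}\label{sec:game}

From now on there is no price impact.

\subsection{Construction and uniqueness of Nash equilibrium}

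\begin{definition}[Nash equilibrium]
A feasible profile is a Nash equilibrium if no investor can meet her own target from a smaller initial wealth while the actions of the others are kept fixed. The deviating investor's new wealth is counted in the benchmark.
\end{definition}

For $\delta>0$ the cost $v^\ell/\cV(0)$ used in \cite{iy} is strictly increasing in $v^\ell$, so it gives the same best responses. As in \cite{iy}, uniqueness refers to wealth.

\begin{thm}\label{thm:nash}
Assume no price impact, and let $\delta\in(0,1)$. The following are equivalent:
\begin{enumerate}
\item a feasible profile exists;
\item a Nash equilibrium exists;
\item the schedule is solvable.
\end{enumerate}
In that case the equilibrium wealth processes are unique, and
\begin{equation}\label{eq:eqm}
\cV(0)=\delta x_0g_0,\qquad V^\ell(T_\ell)=\delta e^{c_\ell}X(T_\ell)\,g_\ell\prod_{k\le\ell}(1-a_kg_k)^{-1}.
\end{equation}
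If $\delta=0$, every solvable schedule still admits a feasible profile.
\end{thm}

\begin{proof}
By definition (2) implies (1), and by Proposition~\ref{prop:nec} (1) implies (3).

\emph{Best responses.} In a feasible profile, \eqref{eq:target} forces $a_\ell<1$ and is equivalent to
\[
r_\ell(T_\ell)\ge\Xi_\ell:=\frac{a_\ell}{1-a_\ell}\Big(\delta+\sum_{k\ne\ell}r_k(T_\ell)\Big).
\]
The variable $\Xi_\ell$ does not depend on the action of investor $\ell$. By Lemma~\ref{lem:hedge}, her least possible $r_\ell(0)$ is $\cE_{0,T_\ell}[\Xi_\ell]$. She attains it if and only if \eqref{eq:target} holds with equality and $Zr_\ell$ is a martingale on $[0,T_\ell]$.

\emph{Existence.} Assume (3), and define
\[
K^*_\ell:=\delta\prod_{k\le\ell}(1-a_kg_k)^{-1},\qquad \xi_\ell:=K^*_\ell-K^*_{\ell-1}=a_\ell g_\ell K^*_\ell>0 .
\]
We claim that
\begin{equation}\label{eq:price}
\sum_{k>\ell}\cE_{T_\ell,T_k}[\xi_k]=(g_\ell-1)K_\ell^*,\qquad 0\le\ell\le N .
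\end{equation}
This is clear for $\ell=N$. If it holds for $\ell$, then the identity $g_\ell K_\ell^*=G_\ell K^*_{\ell-1}$ gives
\[
\sum_{k\ge\ell}\cE_{T_{\ell-1},T_k}[\xi_k]=\cE_{T_{\ell-1},T_\ell}[g_\ell K^*_\ell-K^*_{\ell-1}]=(g_{\ell-1}-1)K^*_{\ell-1},
\]
which proves the claim. The case $\ell=0$ shows that each $\xi_k$ has a finite price. By Lemma~\ref{lem:hedge}, investor $k$ has an action with $r_k(t)=\cE_{t\wedge T_k,T_k}[\xi_k]$. For this profile, \eqref{eq:price} says that $B_\ell=g_\ell K_\ell^*$. Hence $r_\ell(T_\ell)=a_\ell B_\ell$, every investor plays a best response, and \eqref{eq:eqm} holds.

\emph{Uniqueness.} In any equilibrium both relations in \eqref{eq:two} are equalities. The induction in Proposition~\ref{prop:nec} then gives equalities in \eqref{eq:nec}. Thus $K_\ell=K^*_\ell$ and $r_\ell(T_\ell)=\xi_\ell$. The martingale property determines $r_\ell$ before $T_\ell$.

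Finally, if $\delta=0$, carry out the construction with $K_0^*=1$. It gives $r_\ell(T_\ell)=a_\ell(1+\sum_kr_k(T_\ell))$, which implies \eqref{eq:target}.
\end{proof}

For a common horizon, \eqref{eq:ric} gives $1/G_1=(1-A)^+$. So, without price impact, the uniqueness range $A<\delta/(1+\delta)$ of \cite{iy} extends to $A<1$, and beyond that there is no equilibrium. For general horizons, the equilibrium satisfies
\[
v^\ell=e^{c_\ell}\E[L(T_\ell)\cV(T_\ell)]\le e^{c_\ell}\big(\delta x_0U(T_\ell)+(1-\delta)\bar v\big).
\]
If $U(T_\ell)<1$, then $v^\ell<e^{c_\ell}\cV(0)$, and investor $\ell$ realizes an arbitrage relative to the benchmark.

\subsection{Markets driven by their weights}

Let $\Delta:=\{m\in(0,1)^n:\sum_im_i=1\}$. We call the market \emph{weight-driven} if $\beta$ and $\sigma$ are smooth functions of $\m\in\Delta$, with $\sigma$ invertible, and $\m$ stays in $\Delta$ from every starting point. No global Lipschitz condition is imposed. The operator
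\[
\cA:=\frac12\sum_{i,j}\kappa_{ij}\partial_{ij},\qquad \kappa_{ij}(m):=m_im_j(e_i-m)'\sigma(m)\sigma(m)'(e_j-m),
\]
is locally uniformly elliptic on $\Delta$. Let $\mu$ be the auxiliary diffusion with generator $\cA$, and let $\zeta$ be its exit time from $\Delta$. With $\E_m$ denoting expectation given $\mu(0)=m$, put
\[
P_tf(m):=\E_m[f(\mu(t));\zeta>t],\qquad U(t,m):=P_t1(m),\qquad U^*(t):=\sup_mU(t,m).
\]
As in \cite{opta,ruf}, for Borel $f\ge0$ we have
\begin{equation}\label{eq:markov}
\cE_{s,t}[f(\m(t))]=P_{t-s}f(\m(s));
\end{equation}
see Appendix~\ref{app}. In particular $U(t)=U(t,\m(0))$. We use three standard facts about diffusions with smooth elliptic coefficients \cite{friedman,pinsky}.
\begin{itemize}
\item[(F1)] If $f$ is bounded and smooth, then $P_tf(m)$ is smooth on $[0,\infty)\times\Delta$ and solves $\partial_tP_tf=\cA P_tf$. If $f(m)=\E_m\zeta$ is bounded, then it is smooth and $\cA f=-1$.
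\item[(F2)] If $w\in C^{1,2}([0,h]\times\Delta)$ is nonnegative and $\partial_tw\ge\cA w$, then $w(h,\cdot)\ge P_hw(0,\cdot)$.
\item[(F3)] For $t>0$, the law of $\m(t)$ charges every nonempty open subset of $\Delta$.
\end{itemize}
They follow from interior regularity, from It\^o's formula with Fatou's lemma, and from the support theorem, respectively.

By \eqref{eq:markov}, $g_\ell$ and $G_\ell$ are functions of $\m(T_\ell)$. We keep the same symbols for these functions. They are defined on all of $\Delta$ by \eqref{eq:ric}, with $P_{T_\ell-T_{\ell-1}}$ in place of $\cE_{T_{\ell-1},T_\ell}$.

\begin{lem}\label{lem:comp}
Let the market be weight-driven.
\begin{enumerate}
\item A schedule is solvable if there are Borel functions $\hat g_\ell,\hat G_\ell:\Delta\to[1,\infty)$ with
\begin{equation}\label{eq:super}
1/\hat g_\ell-1/\hat G_\ell\ge a_\ell,\qquad \hat g_{\ell-1}\ge1+P_{T_\ell-T_{\ell-1}}(\hat G_\ell-1),\qquad 1\le\ell\le N .
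\end{equation}
\item If a schedule is solvable and $0<\rho<1$, then the functions $g^\rho_\ell,G^\rho_\ell$ associated with the weights $\rho a_\ell$ are bounded and smooth.
\end{enumerate}
\end{lem}

\begin{proof}
In the first part, backward induction gives $g_\ell\le\hat g_\ell$ and $G_\ell\le\hat G_\ell$.

For the second part, start from $g^\rho_N=1$ and suppose that $g^\rho_\ell$ is smooth. Almost surely $a_\ell g^\rho_\ell(\m(T_\ell))\le a_\ell g_\ell(\m(T_\ell))<1$. By continuity and (F3), $a_\ell g_\ell^\rho\le1$ on all of $\Delta$. Hence $G^\rho_\ell$ is smooth and at most $1/((1-\rho)a_\ell)$. By (F1), $g^\rho_{\ell-1}$ is bounded and smooth.
\end{proof}

\begin{remark}
Suppose that the functions $G_\ell$ are bounded. For $t\in[T_{\ell-1},T_\ell]$ and $k\ge\ell$, the equilibrium has $r_k(t)=K^*_{\ell-1}f(t,\m(t))$, where $f>0$ is smooth and $\partial_tf+\cA f=0$. By It\^o's formula, investor $k$ uses the functionally generated portfolio
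\[
\pi_i^k=\m_i\Big(1+\partial_i\log f-\sum_j\m_j\partial_j\log f\Big).
\]
This has the Markovian feedback form required in \cite[Definition 2.1]{iy}.
\end{remark}

\begin{example}[Two investors]
Let $N=2$, $a_1=a_2=a<1$ and $h=T_2-T_1$. Then $g_1=1+\frac a{1-a}U(h,\cdot)$, and $ag_1<1$ is equivalent to $a\sqrt{U(h,\cdot)}<1-a$. By Lemma~\ref{lem:comp}, the critical total weight for solvability is
\[
\frac2{1+\sqrt{U^*(h)}} .
\]
Take $\delta=0$, so that $A=e^{c_1}=e^{c_2}$. If $U^*(h)<1$, both investors can beat their average almost surely by a factor larger than one.
\end{example}

\subsection{Sharpness of the universal bound}

Equality in \eqref{eq:jensen} requires $G_\ell$ to be deterministic. We therefore construct a market in which $\zeta$ is nearly exponential, by slowing the weights down near one point.

\begin{example}\label{ex:trap}
Fix $\lambda>0$ and $\varepsilon\in(0,1)$. For $|z|<1$, let
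\[
\psi(z):=\sqrt{1+\varepsilon^2}-\sqrt{z^2+\varepsilon^2},\qquad \nu(z):=\big(2\lambda\varepsilon^{-2}(z^2+\varepsilon^2)^{3/2}\psi(z)\big)^{1/2}.
\]
Then $\frac12\nu^2\psi''=-\lambda\psi$. Define $X_1:=X(1+z)/2$ and $X_2:=X(1-z)/2$, where
\[
dz=\nu^2(z)\frac{\psi'(z)}{\psi(z)}\,dt+\nu(z)\,dW_1,\quad z(0)=0,\qquad dX=X(dt+dW_2).
\]
The scale density $\psi^{-2}$ is not integrable at $\pm1$, so $z$ stays in $(-1,1)$ from every starting point. The rows of $\sigma$ are $(\nu/(1+z),1)$ and $(-\nu/(1-z),1)$. Hence the market is weight-driven, and $\cA=\frac12\nu^2\partial_z^2$.
\end{example}

\begin{lem}\label{lem:trap}
In Example~\ref{ex:trap}, $\sup_m\E_m\zeta\le(1+2\varepsilon)/\lambda$, and
\[
e^{-\lambda t}\le U(t)=U^*(t)\le e^{-\lambda t}+2\sqrt\varepsilon,\qquad t\ge0 .
\]
\end{lem}

\begin{proof}
Here $\theta=(\nu\psi'/\psi,1)$ and $\sigma'\m=(0,1)$. Thus $dZ=-Z(\nu\psi'/\psi)\,dW_1$, and It\^o's formula gives
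\[
Z(t)=e^{-\lambda t}\psi(0)/\psi(z(t))\ge e^{-\lambda t}.
\]
Next,
\[
\psi(z)=\frac{1-z^2}{\sqrt{1+\varepsilon^2}+\sqrt{z^2+\varepsilon^2}}\ge\frac{1-|z|}{1+2\varepsilon}.
\]
The Green function formula for the mean exit time from $z=0$ therefore gives
\[
\int_0^\infty U(t)\,dt=\int_{-1}^1\frac{1-|z|}{\nu^2(z)}\,dz\le\frac{1+2\varepsilon}\lambda\int_{\mathbb R}\frac{\varepsilon^2\,dz}{2(z^2+\varepsilon^2)^{3/2}}=\frac{1+2\varepsilon}\lambda .
\]
Started from $0$, the auxiliary diffusion visits $\{-z,z\}$ before it exits. By symmetry and the strong Markov property, $\zeta$ is stochastically largest for the starting point $0$. This proves $U^*=U$ and the bound on $\E_m\zeta$.

The function $d(t):=U(t)-e^{-\lambda t}$ is nonnegative and has integral at most $2\varepsilon/\lambda$. It satisfies $d(t)\le\lambda t$. Since $U$ is nonincreasing, also $d(s)\ge d(t)-\lambda(t-s)$ for $s\le t$. Integrating over $[t-d(t)/\lambda,t]$ gives $d(t)^2/(2\lambda)\le2\varepsilon/\lambda$.
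\end{proof}

\begin{thm}[Sharpness]\label{thm:sharp}
Let $T>0$, $u\in(0,1)$ and $\delta\in[0,1)$.
\begin{enumerate}
\item If $N\ge2$ and $0<A<M_N(u)$, there are a weight-driven two-stock market with $U(T)=u$ and a solvable schedule of $N$ investors in $(0,T]$ with total weight $A$.
\item If $0<A<1+\frac14\log(1/u)$, the same holds for all large $N$ with equal preferences.
\end{enumerate}
In both cases a feasible profile exists, and for $\delta>0$ so does a Nash equilibrium.
\end{thm}

\begin{proof}
In Example~\ref{ex:trap}, $\lambda$ only rescales the time of the auxiliary diffusion. So $U(T)$ is continuous in $\lambda$, with limits $1$ and $0$, and we can choose $\lambda$ such that $U(T)=u$. Lemma~\ref{lem:trap} gives $e^{-\lambda T}\le u$, and then $U^*(t)\le u^{t/T}+2\sqrt\varepsilon$.

Take equally spaced horizons from $T_1=\varepsilon T$ to $T_N=T$. For small $\varepsilon$, put
\[
q:=u^{(1-\varepsilon)/(N-1)}+2\sqrt\varepsilon<1,\qquad \tau:=\frac{1-\sqrt q}{1+\sqrt q}.
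\]
Then $U^*(T_\ell-T_{\ell-1})\le q$ for $\ell\ge2$. Choose the weights
\[
a_1<\frac{1+\tau}2,\qquad a_\ell=\tau\quad(1<\ell<N),\qquad a_N=\frac{1+\tau}2 .
\]
Conditions \eqref{eq:super} hold for the constants $\hat g_N=1$, $\hat g_0=\hat G_1=(\frac{1+\tau}2-a_1)^{-1}$ and
\[
\hat g_{\ell-1}=1+\sqrt q=\frac2{1+\tau},\qquad \hat G_\ell=1+\frac1{\sqrt q}=\frac2{1-\tau},\qquad 2\le\ell\le N .
\]
So every total weight below $1+(N-1)\tau$ belongs to a solvable schedule. As $\varepsilon\to0$, this number tends to $M_N(u)$.

For the second part, choose $J$ with $M_J(u)>A$. The first part gives a solvable schedule with $J$ horizons and weights $a'_j$ whose sum exceeds $A$. For large $N$ we have $\sum_j\lfloor Na_j'/A\rfloor\ge N$. Hence $N$ investors of weight $A/N$ can be assigned to these horizons without exceeding any $a'_j$. The last assertion is Theorem~\ref{thm:nash}.
\end{proof}

\section{PDE characterization of the threshold}\label{sec:pde}

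\subsection{A Gelfand problem}

Fix a weight-driven market. Let $A^*(T)$ be the supremum of the total weights of all solvable schedules in $(0,T]$, with any number of investors. Define
\[
\Lambda:=\sup\big\{\gamma\ge0:\ \cA g+\gamma g^2\le0\text{ for some }g\in C^2(\Delta)\text{ with }g\ge1\big\}.
\]
This is the extremal parameter, defined through nonnegative supersolutions, of the Gelfand problem $-\cA f=\gamma(1+f)^2$. Put
\[
\Theta:=\sup_m\E_m\zeta=\sup_m\int_0^\infty U(t,m)\,dt\in(0,\infty].
\]

\begin{thm}\label{thm:gelfand}
In a weight-driven market, the following hold.
\begin{enumerate}
\item $1/(4\Theta)\le\Lambda\le1/\Theta$.
\item Every solvable schedule satisfies $A\le1+\Lambda(T_N-T_1)$.
\item The schedule with $T_\ell=\ell T/N$ and equal weights is solvable if $A<\Lambda T/(1+\Lambda T/N)$.
\end{enumerate}
Consequently
\[
\Lambda T\le A^*(T)\le1+\Lambda T\qquad\text{for every }T>0 .
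\]
In particular, $A\le1$ holds for all solvable schedules, over all $T$, if and only if $\Theta=\infty$.
\end{thm}

\begin{proof}
Write $\Gamma(f):=\sum_{i,j}\kappa_{ij}\partial_if\,\partial_jf\ge0$, so that $\cA\phi(f)=\phi'(f)\cA f+\frac12\phi''(f)\Gamma(f)$.

\emph{1.} If $g\ge1$ and $\cA g+\gamma g^2\le0$, then $f=1-1/g$ takes values in $[0,1)$ and satisfies $\cA f\le-\gamma$. Dynkin's formula on compact subsets of $\Delta$ gives $\gamma\E_m\zeta\le1$. Conversely, if $\Theta<\infty$, then $g(m)=1+\E_m\zeta/\Theta\le2$ satisfies $\cA g=-1/\Theta\le-g^2/(4\Theta)$.

\emph{2.} Let $S:=T_N-T_1$. If $S=0$, then $A<1$, so assume $S>0$. By Lemma~\ref{lem:comp}, with $\rho\uparrow1$ at the end, we may assume that all $g_\ell$ and $G_\ell$ are bounded and smooth. For $\ell\ge2$ and $t\in[T_{\ell-1},T_\ell]$, define
\[
p_\ell(t,\cdot):=\big(1+P_{T_\ell-t}(G_\ell-1)\big)^{-1}\in(0,1].
\]
This function equals $1/g_{\ell-1}$ at $T_{\ell-1}$ and $1/G_\ell$ at $T_\ell$. By (F1) it is smooth, and
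\[
\cA p_\ell-\Gamma(p_\ell)/p_\ell=-\partial_tp_\ell .
\]
Consider the time average $\bar p:=S^{-1}\sum_{\ell\ge2}\int_{T_{\ell-1}}^{T_\ell}p_\ell\,dt$. By the Cauchy--Schwarz inequality, $\Gamma(\bar p)/\bar p$ is at most the time average of $\Gamma(p_\ell)/p_\ell$. Using $1/G_\ell=1/g_\ell-a_\ell$, we get
\[
\cA\bar p-\frac{\Gamma(\bar p)}{\bar p}\ge\frac1S\sum_{\ell=2}^N\Big(\frac1{g_{\ell-1}}-\frac1{G_\ell}\Big)=\frac{A-1+1/G_1}S\ge\frac{A-1}S .
\]
Hence $g:=1/\bar p\ge1$ satisfies
\[
\cA g=-g^2\big(\cA\bar p-\Gamma(\bar p)/\bar p\big)\le-\frac{A-1}S\,g^2 ,
\]
and therefore $(A-1)/S\le\Lambda$.

\emph{3.} Choose $\gamma$ and $g$ as in the definition of $\Lambda$, with $A\le\gamma T/(1+\gamma T/N)$. Let $h:=T/N$ and $w(t,\cdot):=g/(1+\gamma tg)$. Since $w$ is an increasing concave function of $g$,
\[
\cA w\le\frac{\cA g}{(1+\gamma tg)^2}\le-\gamma w^2=\partial_tw .
\]
Moreover $(1+\gamma h)w-1\ge0$ for $0\le t\le h$. Put $\hat G:=(1+\gamma h)g$ and $\hat g:=(1+\gamma h)w(h,\cdot)$. Then (F2) gives $\hat g-1\ge P_h(\hat G-1)$, and
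\[
\frac1{\hat g}-\frac1{\hat G}=\frac{\gamma h}{1+\gamma h}\ge\frac AN .
\]
Lemma~\ref{lem:comp} applies with this pair for every $\ell$. Letting $N\to\infty$ gives $A^*(T)\ge\Lambda T$.
\end{proof}

\begin{remark}
Suppose that the market has sufficient intrinsic volatility, meaning $\frac12\sum_i\kappa_{ii}/m_i\ge\eta>0$ on $\Delta$. The entropy $H=-\sum_im_i\log m_i$ then satisfies $\cA H\le-\eta$, so $\Theta\le(\log n)/\eta$ by Dynkin's formula. Hence $A^*(T)\ge\eta T/(4\log n)$ in every such weight-driven market.
\end{remark}

\subsection{The volatility-stabilized market}

For a schedule and $w>0$, let $A_w:=\max_{s}\sum_{\ell:\,s\le T_\ell\le s+w}a_\ell$ be the largest weight in a time window of length $w$.

\begin{prop}\label{prop:window}
Let the market be weight-driven, and let $w>0$ and $\eta\in(0,1)$.
\begin{enumerate}
\item Every solvable schedule satisfies $A_wU^*(w)\le1$.
\item If $A_w\le1-\eta$ and $U^*(w)\le\eta^3/12$, then the schedule is solvable.
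\end{enumerate}
\end{prop}

\begin{proof}
\emph{1.} As before, we may assume that all $G_\ell$ are bounded. The function $y\mapsto y/(1+y)$ is concave and vanishes at $0$. Jensen's inequality for the subprobability kernels $P_t$ gives, for $\ell<N$,
\[
1-1/G_\ell=a_\ell+1-1/g_\ell\ge a_\ell+P_{T_{\ell+1}-T_\ell}(1-1/G_{\ell+1}).
\]
Since $1-1/G_N=a_N$, iteration yields $\sum_{k\ge\ell}a_kU(T_k-T_\ell,m)\le1$ for all $m$ and all $\ell\ge1$. Apply this with $\ell$ the first index in a window of weight $A_w$.

\emph{2.} Let $b:=1+\eta/2$ and $\phi(y):=(1-b\min\{y,1-\eta\})^{-1}$ for $y\ge0$, so that $1\le\phi\le2/\eta$. Define
\[
S_\ell:=\sum_{k>\ell}a_k\mathbf 1_{\{T_k-T_\ell<\zeta\}},\qquad \hat g_\ell(m):=\E_m\phi(S_\ell),\qquad \hat G_\ell(m):=\E_m\phi(a_\ell+S_\ell).
\]
The Markov property and $\phi(0)=1$ give $\hat g_{\ell-1}=1+P_{T_\ell-T_{\ell-1}}(\hat G_\ell-1)$.

Write $f:=\phi(S_\ell)$ and $F:=\phi(a_\ell+S_\ell)\ge f$. On $\{\zeta\le w\}$ we have $a_\ell+S_\ell\le1-\eta$, and hence $F-f=ba_\ell fF$. Both $f$ and $F$ are nondecreasing functions of $\zeta$, so $\E_m[fF]\ge\hat g_\ell\hat G_\ell\ge1$. Therefore
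\[
\hat G_\ell-\hat g_\ell\ge ba_\ell\big(\hat g_\ell\hat G_\ell-4\eta^{-2}U^*(w)\big)\ge b(1-\eta/3)\,a_\ell\hat g_\ell\hat G_\ell\ge a_\ell\hat g_\ell\hat G_\ell .
\]
Thus \eqref{eq:super} holds.
\end{proof}

Consider the volatility-stabilized market $dX_i=X\,dt+\sqrt{X_iX}\,dW_i$ of \cite{vsm}, on which Example 4.1 of \cite{iy} is modelled. It is weight-driven, with $\kappa_{ij}=m_i\mathbf 1_{\{i=j\}}-m_im_j$. Put $w_n:=2/(n\log n)$. We show in Appendix~\ref{app} that, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:cutoff}
U^*((1-\eta)w_n)\to1,\qquad U^*((1+\eta)w_n)\to0\qquad\text{as }n\to\infty .
\end{equation}

\begin{thm}\label{thm:vsm}
For every $\eta\in(0,1)$ there is $n_0$ with the following property. In the volatility-stabilized market with $n\ge n_0$ stocks, for every initial state and every schedule,
\[
A_{(1+\eta)w_n}\le1-\eta\quad\Longrightarrow\quad\text{the schedule is solvable}\quad\Longrightarrow\quad A_{(1-\eta)w_n}\le1+\eta .
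\]
Moreover, $\Lambda\sim\frac12n\log n$ as $n\to\infty$.
\end{thm}

\begin{proof}
The two implications follow from Proposition~\ref{prop:window} and \eqref{eq:cutoff}. Now take $N$ investors of weight $1-\eta$ whose horizons are $(1+2\eta)w_n$ apart. For $n\ge n_0$ this schedule is solvable, so Theorem~\ref{thm:gelfand} gives
\[
N(1-\eta)\le1+\Lambda(N-1)(1+2\eta)w_n .
\]
Letting $N\to\infty$ yields $\Lambda w_n\ge(1-\eta)/(1+2\eta)$. Conversely, $1/\Lambda\ge\Theta\ge(1-\eta)w_nU^*((1-\eta)w_n)$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

For example, fix $N\ge2$ and $\eta\in(0,1)$, and take $\delta=0$. For large $n$, horizons that are $6/(n\log n)$ apart allow each investor to hold at least the fraction $1-\eta$ of the group's entire wealth on her own date, almost surely.

\section{Discussions and Future work}\label{sec:future}

Without price impact and for $0<\delta<1$, condition \eqref{eq:iy} is the exact threshold for a common horizon. With individual horizons, its sharp replacement over all markets is \eqref{eq:MN}. The excess of $A$ over one is paid for entirely by relative arbitrage, and the arbitrage factor required is exponential in that excess.

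Three questions remain open. First, Theorem~\ref{thm:bound} allows price impact, but our existence and uniqueness results do not. When the volatility depends on the holdings, the operators in \eqref{eq:ric} become part of the unknown. Second, we assume that a finished investor holds the market. Other rules, and repeated evaluation of the same investor, lead to different recursions. Third, we allow short sales, and we do not know the threshold of a general weight-driven market under a long-only constraint.

\appendix
\section{Proofs for the auxiliary diffusion}\label{app}

\begin{proof}[Proof of \eqref{eq:markov}]
Exhaust $\Delta$ by relatively compact open sets, with exit times $\tau_j$. We have $dZ=Z(\sigma'\m-\theta)'dW$, and $\sigma'\m-\theta$ is bounded up to $\tau_j$. So $Z(t\wedge\tau_j)$ is a probability density. Each $Z\m_i=LX_i/x_0$ is a local martingale. Under the new measure, $\m$ therefore has no drift up to $t\wedge\tau_j$, and it has covariance $\kappa(\m)$. Uniqueness in law gives
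\[
\E[Z(t)f(\m(t));\tau_j>t]=\E_{\m(0)}[f(\mu(t));\tau_j>t].
\]
As $j\to\infty$, the exit times increase to $\infty$ on the left and to $\zeta$ on the right. This proves the case $s=0$. The general case follows from the Markov property.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cutoff}]
Let $Y_1,\dots,Y_n$ be independent Feller diffusions, with $dY_i=\sqrt{Y_i}\,d\widetilde W_i$ and $Y_i(0)=m_i$. Put $\Sigma:=\sum_iY_i$, and let $\varrho$ be the first time at which a coordinate vanishes. The hitting times of zero are independent, with $\mathbb P(Y_i(s)>0)=1-e^{-2m_i/s}$. So almost surely exactly one coordinate vanishes at $\varrho$.

By It\^o's formula, before $\varrho$ the process $Y/\Sigma$ has no drift and has covariance $\kappa(Y/\Sigma)/\Sigma$. After a time change it is the auxiliary diffusion started from $m$. We may thus take
\[
\zeta=\int_0^\varrho\frac{ds}{\Sigma(s)} .
\]
Since $y\mapsto\log(1-e^{-y})$ is concave, for every $r>0$ we have
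\[
\mathbb P(\varrho>rw_n)=\prod_{i=1}^n\big(1-e^{-2m_i/(rw_n)}\big)\le\big(1-n^{-1/r}\big)^n,
\]
with equality at $m=(1/n,\dots,1/n)$. The right side tends to $0$ for $r>1$ and to $1$ for $r<1$.

Finally, $\Sigma$ is a martingale with $\E(\Sigma(s)-1)^2=s$. By Doob's inequality, $\sup_{s\le2w_n}|\Sigma(s)-1|\to0$ in probability, uniformly in $m$. Since also $\mathbb P(\varrho>2w_n)\to0$ uniformly in $m$, we get $\zeta/\varrho\to1$ in probability, uniformly in $m$. Both limits in \eqref{eq:cutoff} follow.
\end{proof}

\end{document}
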